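# A short proof of a corrected limit theorem for series two-stage least squares in a varying-coefficient spatial autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the main theorem of Sun, Zhang and Huang (2019), which concerns the estimator of the parametric part of a varying-coefficient spatial autoregressive model. Under their conditions and independent sampling of covariates and errors, consistency is proved as they state it. Their statement of asymptotic normality is shown to be false. The normal limit is proved under two further conditions: undersmoothing, and a series approximation for the conditional mean associated with the lagged instrument. Examples show that neither can be dropped. Both hold automatically when the weights are row-normalized, the model has an intercept, and the number of series terms has the order those authors suggest.

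*Keywords:* Asymptotic theory; Series approximation; Spatial autoregression; Two-stage least squares; Undersmoothing

## 1. Introduction

Varying-coefficient models let the effect of a regressor change with an index variable (Hastie and Tibshirani, 1993). Holding some effects constant gives a partially linear model, studied with kernels by Fan and Huang (2005) and with series by Ahmad et al. (2005). For spatially dependent responses, Kelejian and Prucha (1998) developed two-stage least squares with spatially lagged regressors as instruments. Semiparametric extensions include Su (2012), Zhang (2014) and Malikov and Sun (2017).

Sun, Zhang and Huang (2019), hereafter SZH, consider the model

$$
y_i=\lambda w_i^TY+z_i^T\beta+x_i^T\alpha(u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $Y=(y_1,\dots,y_n)^T$, and $w_i^T$ is the $i$th row of a known nonrandom matrix $W=(w_{ij})$. The covariates are $x_i\in\mathbb R^p$, $z_i\in\mathbb R^q$ and $u_i\in\mathbb R$, and the function $\alpha$ is unknown. SZH estimate $\vartheta=(\lambda,\beta^T)^T$ by two-stage least squares after removing $x_i^T\alpha(u_i)$ with series regressions on $K$ terms. Their main result, Theorem 2, asserts that the estimator is (a) consistent and (b) asymptotically normal. Their results on $\alpha$ and on variance estimation rest on it.

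This article gives a direct proof. Part (a) is obtained under the hypotheses of SZH, with the independent sampling that their proofs use. We do not prove part (b) as printed, because it is false. We prove it with two added conditions and show that it can fail when either is omitted.

The argument of SZH, the only earlier one known to us, passes through uniform rates for five estimated conditional expectations and a separate theorem for an infeasible estimator. Ours uses one variance bound, obtained by counting overlapping pairs of indices, and one three-term identity. Uniform convergence is needed for only one estimated matrix. The eigenvalue conditions that SZH place on the spatial responses are not used, and no result of SZH is assumed.

Several ideas are borrowed. Partialling out conditional means is due to Robinson (1988), and the treatment of the Gram matrix follows Newey (1997). The covariance count is the usual one for U-statistics (Hoeffding, 1948). Donald and Newey (1994) showed that the bias in a partially linear model is a product of two approximation errors; see also Cattaneo et al. (2015) and Newey and Robins (2018). The closest argument is that of Ahmad et al. (2005), who impose the same undersmoothing condition and bound cross terms through projections of centered variables. Their theorem does not cover the present estimator, since their responses are independent and their residuals come from an orthogonal projection.

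Section 2 defines the estimator. Section 3 states the conditions and the asymptotic results. Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

## 2. The series-based two-stage least squares estimator

An *array* is a list $f=(f_1,\dots,f_n)$ of random scalars, vectors or matrices, which may depend on $n$. Products of arrays are taken index by index. With $|\cdot|$ the Euclidean norm, write

$$
\|f\|_n^2=n^{-1}\sum_i|f_i|^2,\qquad \langle f,g\rangle=n^{-1}\sum_i f_ig_i^T .
$$

Let $p^K(u)$ be a vector of $K$ basis functions. Let $P$ be the matrix with rows $p^K(u_i)^T$, and put $\Pi=P(P^TP)^{-1}P^T$. The series estimate of $E(f_i|u_i)$ is $(\Pi f)_i$, with $\Pi$ applied to each component. Its error is

$$
(\Delta f)_i=(\Pi f)_i-E(f_i|u_i).
$$

Put $M_i=E(x_ix_i^T|u_i)$ and $\hat M_i=\{\Pi(xx^T)\}_i$. The population and sample residuals of a scalar array $c$ are

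$$
\tilde c_i=c_i-x_i^TM_i^{-1}E(x_ic_i|u_i),\qquad 
\hat c_i=c_i-x_i^T\hat M_i^{-1}\{\Pi(xc)\}_i . \tag{2}
$$

Vector arrays are treated componentwise.

Let $Z=(z_1,\dots,z_n)^T$. The regressors are $b_i=(w_i^TY,z_i^T)^T$ and the instruments are $h_i=(w_i^TZ,z_i^T)^T$. With $\hat Q_{hb}=\langle\hat h,\hat b\rangle$ and $\hat Q_{hh}=\langle\hat h,\hat h\rangle$, the estimator in equation (11) of SZH is

$$
\hat\vartheta=\hat J\langle\hat h,\hat y\rangle,\qquad 
\hat J=(\hat Q_{hb}^T\hat Q_{hh}^{-1}\hat Q_{hb})^{-1}\hat Q_{hb}^T\hat Q_{hh}^{-1}. \tag{3}
$$

The proofs show that all the inverses exist with probability tending to one.

Let $v_i=y_i-b_i^T\vartheta=x_i^T\alpha(u_i)+\varepsilon_i$. Both maps in (2) are linear, and $E(x_iv_i|u_i)=M_i\alpha(u_i)$ for exogenous errors. Hence

$$
\hat\vartheta-\vartheta=\hat J\langle\hat h,\hat v\rangle,\qquad \tilde v=\varepsilon. \tag{4}
$$

## 3. Asymptotic results

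Throughout, $C$ denotes a constant that does not depend on $i$, $j$ or $n$. The vectors $\xi_i=(u_i,x_i,z_i,\varepsilon_i)$ are independent, and the covariates have a common distribution. SZH do not list this sampling assumption, but they use it in the variance calculations before their (21) and (34).

Fix $\delta>0$. Call an array *smooth* if each component $f$ has a nonrandom coefficient vector $\theta$, the same for all $i$, such that

$$
|E(f_i|u_i)-p^K(u_i)^T\theta|\le CK^{-\delta}.
$$

**Condition A.**

- **A.1** The diagonal of $W$ is zero. The matrices $W$ and $(I-\lambda W)^{-1}$ have uniformly bounded absolute row and column sums.
- **A.2** $|x_i|+|z_i|\le C$.
- **A.3** $E(\varepsilon_i|x_i,z_i,u_i)=0$ and $E(\varepsilon_i^4|x_i,z_i,u_i)\le C$. Write $\sigma_i^2=E(\varepsilon_i^2|x_i,z_i,u_i)$.
- **A.4** The eigenvalues of $E\{p^K(u_1)p^K(u_1)^T\}$ lie in $[1/C,C]$. Also $\sup_u|p^K(u)|\le\zeta_0=\zeta_0(K)$, $K\to\infty$ and $\zeta_0^2K/n\to0$.
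- **A.5** The arrays $x_ix_i^T$, $x_iz_i^T$, $x_iy_i$, $x_iw_i^TY$ and $\alpha(u_i)$ are smooth.
- **A.6** The eigenvalues of $M_i$ lie in $[1/C,C]$.
- **A.7** The matrices $\langle\tilde h,\tilde b\rangle$, $\langle\tilde h,\tilde h\rangle$ and $n^{-1}\sum_i\sigma_i^2\tilde h_i\tilde h_i^T$ converge in probability to constant matrices $Q_{hb}$, $Q_{hh}$ and $\Omega$ of full column rank.

This is Condition A of SZH with some requirements removed. They also ask that the errors be identically distributed with $\sigma_i^2$ bounded away from zero, and that $I-\lambda W$ be invertible for all $|\lambda|<1$. They further bound the eigenvalues of the second moment matrices, given $u_1,\dots,u_n$, of the arrays $x_iy_i-E(x_iy_i|u_i)$ and $x_iw_i^TY-E(x_iw_i^TY|u_i)$. The first is bounded on both sides and the second from above.

The remaining hypothesis of their Theorem 2 is

$$
\zeta_0\rho\to0,\qquad\text{where }\rho=\sqrt{K/n}+K^{-\delta}. \tag{5}
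$$

Since $\zeta_0^2\ge E|p^K(u_1)|^2\ge K/C$, it implies $\sqrt K\rho\to0$. In particular, $K^2/n\to0$ and $\delta>1/2$.

The normal limit needs two more conditions.

**Condition B.**

- **B.1** The array $x_iw_i^TZ$ is smooth.
- **B.2** $\sqrt n\,K^{-2\delta}\to0$.

SZH rely on B.1 in their Lemma 1(v) but omit it from A.5. Because $w_{ii}=0$,

$$
E(x_iw_i^TZ|u_i)=\Big(\sum_jw_{ij}\Big)E(x_i|u_i)\,E(z_1^T).
$$

Thus B.1 follows from A.5 when $W$ is row-normalized and $x_i$ or $z_i$ contains an intercept.

Given (5), Condition B.2 holds whenever $K\ge n^{1/(1+2\delta)}/C$, because then $\sqrt nK^{-2\delta}\le CK/\sqrt n$. This includes the order $n^{1/(1+2\delta)}$ suggested by SZH.

### 3.1. Series residuals

Let $T=W(I-\lambda W)^{-1}$ and $t_{ij}=1(i=j)+|w_{ij}|+|T_{ij}|$. By A.1, the row and column sums of $(t_{ij})$ are at most some constant $L$. Call an array *local* if each component has the form

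$$
f_i=\sum_jt_{ij}F_{ij},\qquad F_{ij}\text{ a function of }(\xi_i,\xi_j),\qquad E(F_{ij}^2|u_i)\le C. \tag{6}
$$

Call it *centered* if, in addition, $E(f_i|u_i)=0$.

By the Cauchy–Schwarz inequality, a local array has $E(|f_i|^2|u_i)\le C$. Hence $\|f\|_n=O_p(1)$ and $E(f_i|u_i)$ is bounded. Sums of local arrays are local. Uniformly bounded functions of $\xi_i$ are local, and multiplication by them preserves locality.

The function $\alpha$ is bounded, by A.4 and A.5 at one fixed $K$. Also $w_i^TY=\sum_jT_{ij}(z_j^T\beta+v_j)$. It follows that $\varepsilon$, $v$, $h$ and $b$ are all local.

The first lemma describes the error of a series regression. The second carries the description over to the residuals (2).

**Lemma 1.** *Assume Condition A and (5). Let $f$ be a local scalar array and $g$ a centered one. Put $\kappa=\rho$ if $f$ is smooth and $\kappa=1$ otherwise. Then*

(i) $\|\Pi g\|_n=O_p(\sqrt{K/n})$;

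(ii) $\|\Delta f\|_n=O_p(\kappa)$ *and* $\max_i|(\Delta f)_i|=O_p(\zeta_0\kappa)$;

(iii) $\langle g,\Delta f\rangle=O_p(\kappa\sqrt{K/n})$.

**Lemma 2.** *Assume Condition A and (5). Let $a$ and $c$ be local scalar arrays. Put $\kappa=\rho$ if $xc$ is smooth and $\kappa=1$ otherwise. Then*

(i) $\|\hat c-\tilde c\|_n=O_p(\kappa)$;

(ii) $\langle\tilde a,\hat c-\tilde c\rangle$ *is $o_p(\kappa)$, and is $O_p(\rho\kappa)$ if $a$ is uniformly bounded.*

### 3.2. Consistency and asymptotic normality

Let $J=(Q_{hb}^TQ_{hh}^{-1}Q_{hb})^{-1}Q_{hb}^TQ_{hh}^{-1}$. Then $\Sigma_\vartheta=J\Omega J^T$ is the covariance matrix given by SZH.

**Theorem 1.** *Assume Condition A and (5). As $n\to\infty$,*

(a) $\hat\vartheta-\vartheta=O_p(\rho)$, *so $\hat\vartheta$ is consistent;*

(b) *under B.1,*

$$
\hat\vartheta-\vartheta=J\langle\tilde h,\varepsilon\rangle+O_p(K^{-2\delta})+o_p(n^{-1/2}), \tag{7}
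$$

*and under B.1 and B.2,* $\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{\mathcal D}N(0,\Sigma_\vartheta)$.

The term of order $K^{-2\delta}$ comes from the product of the errors in $\hat h$ and $\hat v$. SZH lose this product in their (30), where $\hat h_i$ is replaced by $\tilde h_i$. That step also infers that a normalized sum is negligible when its terms are multiplied by uniformly small factors. This does not follow, since the factors vary with $i$ and depend on the same data. Lemma 2(ii) supplies the required bound.

## 4. The need for Condition B

**Theorem 2.** *Let $\delta>1/2$, $K\to\infty$ and $K^2/n\to0$. There are two models that satisfy (5) and the whole of Condition A of SZH, with this $\delta$ and $K$, such that:*

(a) *in the first, B.1 holds, and $\sqrt n(\hat\vartheta-\vartheta)$ does not converge to $N(0,\Sigma_\vartheta)$ if B.2 fails;*

(b) *in the second, B.1 fails and $\sqrt n(\hat\lambda-\lambda)\xrightarrow{\mathcal D}N(0,3)$, while the corresponding entry of $\Sigma_\vartheta$ is $2$.*

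Given the other hypotheses, B.2 is therefore the exact rate condition under which the normal limit holds for every model. For example, take $\delta=1$ and $K=\lfloor n^{1/5}\rfloor$ in the first model. All the hypotheses of SZH hold, yet the proof shows that $\sqrt n(\hat\beta-\beta)\to-\infty$ in probability.

## 5. Concluding remarks

We proved the consistency statement of SZH under their hypotheses, and their normal limit after adding Condition B, neither part of which can be omitted. Spatial dependence enters the argument only through the variance bound (8) below. Estimation of $\alpha$ and of the covariance matrices is not treated here.

Under B.1, the smoothness of $x_iy_i$ and $x_iw_i^TY$ may be replaced by that of $x_iv_i$. Its only other use is to bound $\langle\hat h-\tilde h,\hat b-\tilde b\rangle$, and B.1 gives the same bound. The conditional means of the responses may then differ from one location to another, as they typically do for irregular weights.

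## Appendix A. Proofs

We take $n$ large enough that $\rho\le1$, so that $n^{-1/2}\le\rho\le\kappa\le1$.

**Proof of Lemma 1.** By A.4,

$$
E\big|n^{-1}P^TP-E\{p^K(u_1)p^K(u_1)^T\}\big|^2\le n^{-1}E|p^K(u_1)|^4\le C\zeta_0^2K/n\to0 .
$$

We may therefore work on the event that the eigenvalues of $n^{-1}P^TP$ exceed a fixed positive constant.

*Proof of (i).* Write $g$ as in (6), and let $\phi$ be a square integrable function. The sum

$$
\sum_i\phi(u_i)g_i=\sum_{i,j}t_{ij}\,\phi(u_i)F_{ij}
$$

has mean zero. Each $\phi(u_i)F_{ij}$ has second moment at most $CE\phi(u_1)^2$. The terms indexed by $(i,j)$ and $(k,l)$ are independent unless the two pairs share an index. For a given $(i,j)$, the pairs sharing an index with it have total weight $\sum t_{kl}\le4L$. Since $\sum_{i,j}t_{ij}\le nL$,

$$
E\Big\{\sum_i\phi(u_i)g_i\Big\}^2\le CnE\phi(u_1)^2. \tag{8}
$$

Summing (8) over the basis functions gives $E|P^Tg|^2\le CnK$. Hence $\|\Pi g\|_n^2\le Cn^{-2}|P^Tg|^2=O_p(K/n)$.

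*Proof of (ii).* Write $E(f_i|u_i)=p^K(u_i)^T\theta+e_i$, where $e_i$ is a function of $u_i$ with $|e_i|\le C\kappa$. If $f$ is not smooth, take $\theta=0$. Let $f^0_i=f_i-E(f_i|u_i)$, which is centered. Then

$$
\Delta f=d-e,\qquad d=\Pi f^0+\Pi e. \tag{9}
$$

By (i), $\|d\|_n=O_p(\kappa)$. Since $d=P\theta'$ for some $\theta'$, we also have $|d_i|\le\zeta_0|\theta'|\le C\zeta_0\|d\|_n$. Both claims follow.

*Proof of (iii).* As $\Pi$ is symmetric and $\Pi d=d$,

$$
\langle g,\Delta f\rangle=\langle\Pi g,d\rangle-\langle g,e\rangle .
$$

The first term is $O_p(\kappa\sqrt{K/n})$ by (i) and the Cauchy–Schwarz inequality. The second is $O_p(\kappa/\sqrt n)$, by (8) with $\phi=1$ applied to the centered array $ge/\kappa$. ∎

**Proof of Lemma 2.** The array $xx^T$ is smooth. By Lemma 1(ii) and (5),

$$
\|\hat M-M\|_n=O_p(\rho),\qquad \max_i|\hat M_i-M_i|=o_p(1).
$$

By A.6, $\max_i|\hat M_i^{-1}|=O_p(1)$. Let $\gamma_i=M_i^{-1}E(x_ic_i|u_i)$, a bounded function of $u_i$. Subtracting the two formulas in (2) gives

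$$
\tilde c_i-\hat c_i=x_i^T\hat M_i^{-1}r_i,\qquad r_i=\{\Delta(xc)\}_i-\{\Delta(xx^T)\}_i\,\gamma_i. \tag{10}
$$

Lemma 1(ii) gives $\|r\|_n=O_p(\kappa)$, which proves (i).

For (ii), put $g_i=M_i^{-1}x_i\tilde a_i$. This array is local, and it is centered because $E(x_i\tilde a_i|u_i)=0$. By (10),

$$
\langle\tilde a,\tilde c-\hat c\rangle
=n^{-1}\sum_ig_i^Tr_i+n^{-1}\sum_ig_i^T(M_i-\hat M_i)\hat M_i^{-1}r_i .
$$

With subscripts $k,l$ denoting components, the first term on the right equals

$$
\sum_{k=1}^p\langle g_k,\Delta(x_kc)\rangle-\sum_{k,l=1}^p\langle g_k\gamma_l,\Delta(x_kx_l)\rangle .
$$

Each $g_k\gamma_l$ is centered, so this term is $O_p(\kappa\sqrt{K/n})$ by Lemma 1(iii).

The second term is at most

$$
O_p(1)\max_i|\hat M_i-M_i|\,\|g\|_n\|r\|_n=o_p(\kappa).
$$

If $a$ is uniformly bounded, so is $g$. The second term is then at most $O_p(1)\|\hat M-M\|_n\|r\|_n=O_p(\rho\kappa)$. ∎

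**Proof of Theorem 1.** By A.5, $xb$ is smooth, and so is $xv=xy-xb^T\vartheta$. Put $\kappa=\rho$ if B.1 holds and $\kappa=1$ otherwise. Lemma 2(i) gives

$$
\|\hat b-\tilde b\|_n+\|\hat v-\varepsilon\|_n=O_p(\rho),\qquad \|\hat h-\tilde h\|_n=O_p(\kappa).
$$

The arrays $h$ and $\tilde h$ are uniformly bounded. We apply the identity

$$
\langle\hat h,\hat c\rangle-\langle\tilde h,\tilde c\rangle
=\langle\tilde h,\hat c-\tilde c\rangle+\langle\hat h-\tilde h,\tilde c\rangle+\langle\hat h-\tilde h,\hat c-\tilde c\rangle \tag{11}
$$

with $c=b$, $h$ and $v$.

For $c=b$ and $c=h$, the first two terms on the right are $o_p(1)$ by Lemma 2(ii). The third is $O_p(\rho)$ for $c=b$. For $c=h$ it is positive semidefinite and $O_p(\kappa^2)$. By A.7, $\hat Q_{hb}\to Q_{hb}$ in probability, and both $\hat Q_{hh}$ and $\hat Q_{hh}^{-1}$ are $O_p(1)$. Since $Q_{hb}$ has full column rank, $\hat J=O_p(1)$. Under B.1 we also have $\hat Q_{hh}\to Q_{hh}$, and hence $\hat J\to J$, in probability.

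For $c=v$, the first term is $O_p(\rho^2)$ by Lemma 2(ii), and the third is $O_p(\kappa\rho)$. The second is $\langle\hat h-\tilde h,\varepsilon\rangle$. Let $\mathcal X$ denote all the covariates. Given $\mathcal X$, the array $\hat h-\tilde h$ is fixed and the errors are independent with mean zero. The conditional second moment of this term is thus at most $Cn^{-1}\|\hat h-\tilde h\|_n^2$, so the term is $O_p(\kappa/\sqrt n)$. By (4),

$$
\hat\vartheta-\vartheta=\hat J\{\langle\tilde h,\varepsilon\rangle+O_p(\kappa\rho)\}. \tag{12}
$$

Given $\mathcal X$, the variables $\tilde h_i\varepsilon_i$ are independent with mean zero and bounded third moments. For fixed $t$, a Taylor expansion of each factor of the conditional characteristic function gives

$$
E\big[\exp\{\mathrm i\sqrt n\,t^T\langle\tilde h,\varepsilon\rangle\}\,\big|\,\mathcal X\big]
=\exp\Big\{-\frac1{2n}\sum_i\sigma_i^2(t^T\tilde h_i)^2\Big\}+O(n^{-1/2}).
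$$

By A.7 and bounded convergence,

$$
\sqrt n\,\langle\tilde h,\varepsilon\rangle\xrightarrow{\mathcal D}N(0,\Omega). \tag{13}
$$

*Proof of Part (a).* This follows from (12), (13) and $\hat J=O_p(1)$.

*Proof of Part (b).* Under B.1, $\hat J\to J$ in probability and

$$
\kappa\rho=\rho^2\le2K^{-2\delta}+2K/n,\qquad K/n=o(n^{-1/2}).
$$

Thus (12) and (13) give (7). Under B.2 both remainders in (7) are $o_p(n^{-1/2})$, and (13) gives the normal limit. ∎

**Proof of Theorem 2.** Let $u_i$ be uniform on $[0,1]$, and let $\eta_i$ and $\varepsilon_i$ be uniform on $\{-1,1\}$, all independent. Use the orthonormal basis consisting of $1$ and $\sqrt2\cos(k\pi u)$, $1\le k<K$. With $\zeta_0=\sqrt{2K}$, both A.4 and (5) hold.

For a bounded function $\psi$ and numbers $s_i\in\{0,1\}$ whose average $\bar s_n$ tends to $\bar s>0$, set

$$
x_i=1,\quad z_i=\psi(u_i)+\eta_i,\quad \alpha=-\psi,\quad \lambda=0,\quad\beta=1,\quad w_{i,i+1}=s_i .
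$$

Indices are taken modulo $n$, and all other weights are zero. Then $y_i=\eta_i+\varepsilon_i$.

Conditions A.1–A.3 and A.6 hold, together with the further requirements of SZH. In particular, their two second moment matrices are $2I$ and $2WW^T$. Condition A.5 reduces to the smoothness of $\psi(u_i)$. We have

$$
\tilde h_i=\big(s_i(z_{i+1}-Ez_1),\eta_i\big)^T,\qquad \tilde b_i=(s_iy_{i+1},\eta_i)^T .
$$

These are bounded and each depends on two adjacent observations. Chebyshev's inequality therefore gives A.7 with

$$
Q_{hb}=\operatorname{diag}(\bar s,1),\qquad Q_{hh}=\Omega=\operatorname{diag}(\bar s\operatorname{Var}z_1,1).
$$

Thus $\Sigma_\vartheta=\operatorname{diag}(\operatorname{Var}z_1/\bar s,1)$. By the proof of Theorem 1, $\hat J=\hat Q_{hb}^{-1}\to\operatorname{diag}(1/\bar s,1)$ in probability. Since $\Pi$ fixes constants, $\hat c=(I-\Pi)c$ and $\hat c-\tilde c=-\Delta c$.

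*Proof of Part (a).* Take $s_i=1$ and the Weierstrass function

$$
\psi(u)=\sum_{l\ge0}2^{-l\delta}\cos(2^l\pi u).
$$

Let $e_i$ be the sum of the terms with $2^l\ge K$, evaluated at $u_i$. Then

$$
|e_i|\le CK^{-\delta},\qquad E\{p^K(u_i)e_i\}=0,\qquad \tau:=Ee_i^2\ge\tfrac12(2K)^{-2\delta}.
$$

So A.5 holds, and B.1 holds because $Ez_1=0$. By independence, $E|P^Te|^2\le CnK$, whence $\|\Pi e\|_n=O_p(\sqrt{K/n})$. Also $\|e\|_n^2=\tau+o_p(n^{-1/2})$.

Consider (11) with $c=v$, and recall that $\rho\sqrt{K/n}=o(n^{-1/2})$. The first term is $o_p(n^{-1/2})$ by Lemma 1(iii), since $\tilde h$ is centered. The second is $O_p(\rho/\sqrt n)$ as before. The third is $\langle\Delta h,\Delta v\rangle$, where

$$
\Delta(WZ)=\Pi WZ,\qquad \Delta z=-e+\Pi(\eta+e),\qquad \Delta v=e+\Pi(\varepsilon-e).
$$

By Lemma 1(i) and the bound on $\Pi e$, each projected array here has norm $O_p(\sqrt{K/n})$. The third term is therefore $(0,-\tau)^T+o_p(n^{-1/2})$. By (4),

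$$
\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\eta_i\varepsilon_i-\{1+o_p(1)\}\sqrt n\,\tau+o_p(1).
$$

If B.2 fails, then $\sqrt n\,\tau\to\ell\in(0,\infty]$ along a subsequence. Along it, the left side converges to $N(-\ell,1)$ or tends to $-\infty$ in probability.

*Proof of Part (b).* Take $\psi=1$, with $s_i=1$ for odd $i$ and $s_i=0$ for even $i$. Then A.5 holds and the first entry of $\Sigma_\vartheta$ is $2$. Condition B.1 fails because $E(w_i^TZ|u_i)=s_i$ varies with $i$.

Put $h_i^*=\tilde h_i+(s_i-\bar s_n,0)^T$, which differs from $h_i$ by a vector that does not depend on $i$. Then $\hat h=(I-\Pi)h^*$ and $\hat v=(I-\Pi)\varepsilon$.

The vector $P^T(s-\bar s_n)$ has mean zero and independent summands, so its second moment is at most $nK$. Together with Lemma 1(i), this shows that $\Pi h^*$ and $\Pi\varepsilon$ have norm $O_p(\sqrt{K/n})$. Hence

$$
\langle\hat h,\hat v\rangle=\langle h^*,\varepsilon\rangle-\langle\Pi h^*,\Pi\varepsilon\rangle=\langle h^*,\varepsilon\rangle+o_p(n^{-1/2}).
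$$

By (4),

$$
\sqrt n(\hat\lambda-\lambda)=2n^{-1/2}\sum_i(s_i\eta_{i+1}+s_i-\bar s_n)\varepsilon_i+o_p(1).
$$

The mean square of the coefficients in parentheses tends in probability to $\tfrac12+\tfrac14$. The argument for (13) now gives the limit $N(0,3)$. ∎
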